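\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{url}

\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\sT}{s_{\mathrm{TRE}}}
\newcommand{\sC}{s_{\mathrm{CNF}}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{On the Complexity of Synthesizing\\ Timed Regular Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang et al.\ proved that it is decidable whether some timed regular expression, without intersection or renaming, accepts given positive examples and rejects given negative ones. Their bound is $2^{(n^2+n)/2}$ candidate expressions for a positive example of length $n$. We show that the problem is NP-complete, already for one letter and one positive example. We then solve it in polynomial space and in time $\min(\gamma^n,2^m)$ times a polynomial, where $m$ is the number of negative examples. The constant $\gamma$ is the growth rate of the largest number of minimal definable languages containing a timed word. It is computable and lies between $3.49$ and $3.91$. Our main theorem, which needs no complexity hypothesis, determines the best possible base in terms of satisfiability. If $2^s$ is the infimum of the exponential bases achievable for CNF formulas of unrestricted width, then the infimum for synthesis is exactly $\gamma^s$. Hence the base $\gamma$ can be lowered if and only if the base $2$ can be lowered for such formulas.
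\end{abstract}

\begin{IEEEkeywords}
Timed regular expressions, Synthesis, Passive learning, NP-completeness, Exact algorithms
\end{IEEEkeywords}

\section{Introduction}\label{sc:intro}

Asarin, Caspi and Maler~\cite{ACM02} defined timed regular expressions (TRE) as an algebraic counterpart of timed automata~\cite{AD94}. A TRE is a regular expression in which any subexpression may carry a bound on its duration. When a real-time system is known only through its traces, one would like to infer such an expression from traces labeled as positive or negative.

For untimed words a consistent expression exists whenever the two sets of examples are disjoint, and the difficulty is to find a small one~\cite{Ang78,Gold78}. For timed automata existence is also easy. It suffices to check that no positive and negative example lie in the same simple elementary language, in the sense of Waga~\cite{Waga23}. Ho, Krishna and Madnani~\cite{HKM26} recently showed that the same pairwise condition governs metric interval temporal logic with past and Pnueli modalities.

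TREs behave differently, because their time restrictions cannot partially overlap. Wang, An, Zhan, Zhang and Zhang~\cite{WAZZZ25} observed that a positive example may be separable from each negative example but not from all of them together. Their main theorem characterizes the solvable instances and shows that solvability is decidable. They bound the work for a positive example of length $n$ and $m$ negative examples by $2^{(n^2+n)/2}m$ membership tests. We know of no better published bound and of no lower bound. Counting syntax trees readily improves the first factor to $4^n$. We show that this is still not optimal, and we identify the base that is.

Lower bounds of this kind used to be derived from the Exponential Time Hypothesis or its strong form for $k$-SAT. Subexponential algorithms for $k$-SAT with fixed $k$ have now been announced~\cite{OAI26,Ant26,Ring26}. We therefore assume neither hypothesis. We give reductions in both directions between synthesis and satisfiability of general CNF formulas, with no restriction on the width or number of clauses.

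\myparagraph{Contributions} All results concern TREs without intersection or renaming, as in~\cite{WAZZZ25}. The notation $O^*$ hides factors polynomial in the input length.
\begin{itemize}
\item We describe the inclusion-minimal TRE languages containing a timed word. Their largest number over words of length $n$ is $\gamma^{n-o(n)}$, for a computable constant $3.49<\gamma<3.91$ (Theorem~\ref{thm:gamma}).
\item We solve the synthesis problem in time $O^*(\min(\gamma^n,2^m))$ and polynomial space (Theorem~\ref{thm:alg}).
\item We prove that solvability is NP-complete, even for one letter and one positive example (Theorem~\ref{thm:np}).
\item As our main result, we prove that the infimum of the bases achievable for solvability is $\gamma^s$, where $2^s$ is the corresponding infimum for general CNF satisfiability (Theorem~\ref{thm:main}).
\end{itemize}

\myparagraph{Outline} Section~\ref{sc:example} gives an example, and Sections~\ref{sc:prelim} and~\ref{sc:problem} fix the definitions. Section~\ref{sc:zones} studies minimal languages, Section~\ref{sc:alg} presents the algorithm, and Section~\ref{sc:sat} relates synthesis to satisfiability. Section~\ref{sc:concl} concludes. All proofs are in the appendix.

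\section{Illustrative Example}\label{sc:example}

Let $u=(a,0.4)(a,0.3)(a,0.4)$ be a positive example, and write $\alpha=\tr{\underline a}_{(0,1)}$. There are two tightest expressions accepting $u$:
\[
\tr{\tr{\alpha\cdot\alpha}_{(0,1)}\cdot\alpha}_{(1,2)}
\quad\text{and}\quad
\tr{\alpha\cdot\tr{\alpha\cdot\alpha}_{(0,1)}}_{(1,2)}.
\]
Only the first rejects the word with delays $0.8,0.3,0.4$, and only the second rejects the word with delays $0.4,0.3,0.8$. This is the phenomenon of \cite[Example~2]{WAZZZ25}. We use it as a Boolean variable: an expression accepting $u$ must commit to one of two choices.

For the positive example with delays $0.2,0.3,0.4$ there is no choice to make. The total duration is below $1$, so the restriction on either pair of delays is redundant. What matters is where a carry occurs when the fractional parts are added. Such coincidences are unavoidable in long words. For instance, seven delays equal to $0.51$ can be bracketed in $132$ ways, which give only $80$ languages. We will see that the number of different languages governs the complexity of synthesis.

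\section{Preliminaries}\label{sc:prelim}

A \emph{timed word} over a finite alphabet $\Sigma$ is a sequence $\omega=(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ of events with delays $t_i\ge0$. Its untimed word is $\mu(\omega)=\sigma_1\cdots\sigma_n$, and its \emph{timestamps} are $T_0=0$ and $T_j=t_1+\dots+t_j$. We write $\{x\}$ for the fractional part of a real $x$, and $[d]$ for the set of integers from $1$ to $d$.

\begin{definition}[Timed regular expressions \cite{ACM02,WAZZZ25}]
TREs are generated by
\[
\varphi:=\varepsilon\mid\underline\sigma\mid\tr{\varphi}_I\mid\varphi\cdot\varphi\mid\varphi\vee\varphi\mid\varphi^*,
\]
where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The language $\sem{\underline\sigma}$ consists of all words $(\sigma,t)$, and $\sem{\tr\varphi_I}$ consists of the words in $\sem\varphi$ whose delays have their sum in $I$. The other operations have their usual meaning.
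\end{definition}

A \emph{span} is a pair $(i,j)$ with $0\le i<j\le n$, and its \emph{duration} is $T_j-T_i$. The \emph{region} of a real $x$ is $[x,x]$ if $x$ is an integer, and $(\lfloor x\rfloor,\lfloor x\rfloor+1)$ otherwise. Two words of the same length \emph{agree} on a span if its two durations have the same region. A word is \emph{generic} if no span has an integer duration.

The region of $T_j-T_i$ is determined by the integer parts of $T_i,T_j$ and the order relation between their fractional parts. A \emph{warp} is an increasing bijection $h$ of $\mathbb R$ with $h(x+1)=h(x)+1$. Applying a warp to all timestamps changes the region of no span.

Spans $(i,j)$ and $(k,l)$ \emph{cross} if $i<k<j<l$ or $k<i<l<j$. For $n\ge1$, a \emph{bracketing} is a maximal set of pairwise non-crossing spans. Equivalently, it is a binary tree with root $(0,n)$ and leaves $(i-1,i)$, in which each inner node $(i,k)$ has children $(i,j)$ and $(j,k)$ for some $j$. The triples $i,j,k$ triangulate the convex polygon with vertices $0,\dots,n$.

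\section{Problem Formulation}\label{sc:problem}

\subsection{Problem statement}

\begin{problem}[Synthesis problem \cite{WAZZZ25}]\label{prob:syn}
Given a finite sample $\Omega=(\Omega_+,\Omega_-)$, find a TRE $\varphi$ with $\Omega_+\subseteq\sem\varphi$ and $\Omega_-\cap\sem\varphi=\emptyset$, or report that none exists.
\end{problem}

The sample is \emph{solvable} if such a TRE exists. Input delays are rationals written in binary, and algorithms are deterministic. We denote by $n$ the largest length of a positive example, by $m$ the number of negative examples, and by $S$ the total number of events in $\Omega$. We assume that $\Omega_+\neq\emptyset$ and $\varepsilon\notin\Omega_+$. An empty positive example only requires checking $\varepsilon\notin\Omega_-$ and adding a disjunct $\varepsilon$.

\subsection{Formulas over finite domains}

A \emph{formula} $F$ has variables $y$ with nonempty finite domains $D_y$ and is a conjunction of clauses. A \emph{clause} is a disjunction of literals $y\in A$, with $\emptyset\ne A\subseteq D_y$, on \emph{distinct} variables. Its \emph{width} is its number of literals. The width of $F$ is the largest width of a clause. We write $|F|$ for the length of $F$, including its list of variables, and $V(F)=\prod_y|D_y|$ for its number of assignments.

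An \emph{equality formula over $[d]$} has all domains equal to $[d]$ and only literals of the form $y=v$. After tautologies and repeated literals are removed, a CNF is an equality formula over a two-element domain.

\section{Minimal Languages Containing a Word}\label{sc:zones}

\begin{definition}[Zone]
The \emph{zone} $Z_\omega(\Delta)$ of a bracketing $\Delta$ of $\omega$ is the set of words $\omega'$ with $\mu(\omega')=\mu(\omega)$ that agree with $\omega$ on every span of $\Delta$.
\end{definition}

The zone is the language of a TRE $\varphi_{\omega,\Delta}$, obtained by concatenating the letters along $\Delta$ and restricting each node to the region of its duration. The first lemma restates \cite[Lemma~5 and Theorem~1]{WAZZZ25} in these terms.

\begin{lemma}\label{lem:zone}
Every TRE language containing a nonempty word $\omega$ contains a zone of $\omega$. Hence $\Omega$ is solvable iff every $\omega\in\Omega_+$ has a zone disjoint from $\Omega_-$.
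\end{lemma}

\begin{definition}[Reduced bracketing]
The \emph{carry} of an inner node with children $(i,j)$ and $(j,k)$ is
\[
\kappa(i,j,k)=\lfloor T_k-T_i\rfloor-\lfloor T_j-T_i\rfloor-\lfloor T_k-T_j\rfloor .
\]
A bracketing is \emph{reduced} if no inner node has an inner left child with the same carry. Let $N(\omega)$ be the number of reduced bracketings of $\omega$, and $N_n$ its maximum over words of length $n$.
\end{definition}

A carry is $0$ or $1$ and depends only on the timestamps modulo $1$. Adding a small positive amount to every delay preserves all carries and makes the word generic. So $N_n$ is attained by a generic word.

\begin{lemma}\label{lem:reduced}
Every zone of $\omega$ is the zone of a reduced bracketing.
\end{lemma}

\begin{lemma}\label{lem:antichain}
If $\omega$ is generic and $\Delta\ne\Delta'$ are reduced, then $Z_\omega(\Delta)\not\subseteq Z_\omega(\Delta')$.
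\end{lemma}

Thus $\omega$ lies in at most $N(\omega)$ TRE languages that are minimal among those containing it, and in exactly $N(\omega)$ if it is generic.

\begin{remark}
For generic words with delays in $(0,1)$, the closures of zones correspond to the positroid tiles of the hypersimplex, and the carries to the colors of a bicolored subdivision~\cite{PSW21,PSTW24}. The generic case of Lemma~\ref{lem:reduced} is implicit in that work, and Lemma~\ref{lem:antichain} is akin to Lucas's theorem on weak maps of binary matroids~\cite{Lucas75}. We give direct proofs.
\end{remark}

We will need to cut a bracketing into pieces of bounded size. For an integer $K\ge2$, a \emph{$K$-skeleton} is a non-crossing set consisting of the root, the leaves and at most $n/K$ further spans, such that every node has at most $2K$ children in the inclusion tree. Put $\rho_K=(2K)^{2/K}/(1-1/K)$, so that $\rho_K\to1$ as $K\to\infty$.

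\begin{lemma}\label{lem:skeleton}
Every bracketing contains a $K$-skeleton. There are at most $2\rho_K^n$ $K$-skeletons, and they can be listed in time $O^*(\rho_K^n)$.
\end{lemma}

\begin{theorem}\label{thm:gamma}
The limit $\gamma=\lim_{n\to\infty}N_n^{1/n}$ exists, and $N_n\le\gamma^{n-1}$ for all $n\ge1$. The number $\gamma$ is computable to any precision, and
\[
3.49<\frac{25\sqrt5}{16}\le\gamma\le\frac{125}{32}<3.91 .
\]
\end{theorem}

\section{TRE Synthesis}\label{sc:alg}

Algorithm~\ref{alg:syn} treats each positive example separately. It either lists the reduced bracketings or, when few negative examples are relevant, counts the suitable bracketings by inclusion--exclusion in the manner of Karp~\cite{Karp82}. It does not need the value of $\gamma$.

\begin{algorithm}[t]
\caption{Synthesizing a TRE}\label{alg:syn}
\ForEach{$\omega\in\Omega_+$}{
 $\Omega_\omega\gets\{\omega'\in\Omega_-:\mu(\omega')=\mu(\omega)\}$\;
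 search for $\Delta_\omega$ with $Z_\omega(\Delta_\omega)\cap\Omega_\omega=\emptyset$, by listing reduced bracketings if $N(\omega)\le2^{|\Omega_\omega|}$ and by inclusion--exclusion otherwise\;
 \lIf{there is none}{\Return ``no solution''}
}
\Return $\bigvee_{\omega\in\Omega_+}\varphi_{\omega,\Delta_\omega}$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:syn} solves Problem~\ref{prob:syn} in polynomial space and in time $O^*(\min(\gamma^n,2^m,\gamma^{\sqrt S}))$.
\end{theorem}

\section{Equivalence with Satisfiability}\label{sc:sat}

\subsection{Encoding formulas as samples}

A \emph{block} is a generic word over one letter, of length $L\ge3$ and with delays in $(0,1)$, such that $\{T_L\}<\{T_j\}$ for $0<j<L$. The word $u$ of Section~\ref{sc:example} is a block with $N(u)=2$. We let each copy of a block play the role of a variable whose values are its zones.

\begin{lemma}\label{lem:block}
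(a) For every $L\ge3$ there is a block $u$ of length $L$ with $N(u)\ge N_{L-1}$.

(b) Fix a block $u$ of length $L$ with $d=N(u)\ge2$. Let $F$ be an equality formula over $[d]$ with $r\ge1$ variables, $q$ clauses and width $w$, and put $m_0=r+q(d-1)^w$. In time polynomial in $m_0$ one can construct a sample that is solvable iff $F$ is satisfiable. It has one positive and at most $m_0$ negative examples, all over one letter, of length $rL$ and with delays in $(0,1)$.
\end{lemma}

\begin{theorem}\label{thm:np}
Solvability is NP-complete. It remains so for one letter, one positive example and delays in $(0,1)$.
\end{theorem}

\subsection{Preserving the exponent}

To reach the base $\gamma$, each block must hold almost $\log_2d$ Boolean variables. Such changes of domain are standard when a constraint may forbid an arbitrary tuple of values~\cite{Lampis18}. They do not apply directly here. Lemma~\ref{lem:antichain} separates a zone from each other zone, but not from their union, and this is why Lemma~\ref{lem:block} provides only one equality literal per variable in a clause.

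We overcome the restriction in two steps. Random binning, as in~\cite{SW73}, stores bits in groups of variables so that a clause can read any one bit of a group. A few parity bits then let every clause obtain the bits it needs while reading at most one bit per group. The second step is a batch code in the sense of~\cite{IKOS04}. We build it from an expander, using unique-neighbor decoding~\cite{SS96} and a closure argument familiar from proof complexity~\cite{AR01}.

\begin{lemma}\label{lem:equality}
Fix $d\ge2$ and $\eta>0$. A CNF $F$ with $\nu$ variables and width at most $w$, where $w\ge1$, can be turned in time $O^*(2^{\eta\nu+O(w)})$ into an equisatisfiable equality formula over $[d]$. The latter has at most $(1+\eta)\nu/\log_2d+O(1)$ variables, $2^{O(w)}|F|$ clauses and width $O(w)$.
\end{lemma}

Both encodings are exponential in the width. Schuler's width reduction~\cite{Schuler05}, which we state for finite domains, makes this cost polynomial.

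\begin{lemma}\label{lem:width}
Fix $D\ge2$ and $0<s\le1$. Given a formula $F$ with domains of size at most $D$, one can list in time $O^*(V(F)^s)$ formulas $F_i$ of width $O(\log|F|)$, obtained by shrinking the domains and clauses of $F$, such that $F$ is satisfiable iff some $F_i$ is, and $\sum_iV(F_i)^s\le e\,V(F)^s$.
\end{lemma}

\subsection{The optimal base}

Let $\sC$ be the infimum of all $s>0$ such that satisfiability of CNFs with $\nu$ variables, of any width and length, can be decided in time $O^*(2^{s\nu})$. Let $\sT$ be the infimum of all $s>0$ such that solvability can be decided in time $O^*(\gamma^{sn})$. In both cases the hidden polynomial may depend on $s$.

\begin{theorem}[Main theorem]\label{thm:main}
$\sT=\sC$. The same holds if samples are restricted to one letter and one positive example. In particular, solvability can be decided in time $O^*(c^n)$ for some $c<\gamma$ iff general CNF satisfiability can be decided in time $O^*(c'^{\,\nu})$ for some $c'<2$.
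\end{theorem}

The reductions also have two conditional consequences for the dependence on the sample size $S$.

\begin{corollary}\label{cor:size}
Let $0<\delta<1/2$.

(a) Suppose that $k$-SAT can be decided in time $O^*(2^{\eta\nu})$ for all fixed $k$ and $\eta>0$, as stated in the preprint \cite[Corollary~2]{Ring26}. Then solvability can be decided in time $O^*(2^{\delta\sqrt S})$.

(b) Suppose that for no $\eta>0$ can satisfiability of CNFs $F$ be decided in time $O(2^{|F|^{1-\eta}})$. This is the Satisfiability Hypothesis~\cite{SH90,MIT26}. Then solvability cannot be decided in time $O^*(2^{S^{1/2-\delta}})$.
\end{corollary}

\section{Concluding Remarks}\label{sc:concl}

We have sharpened the decidability theorem of~\cite{WAZZZ25} to NP-completeness, and shown that the optimal base of the running time is $\gamma^{\sC}$. The hardness results also apply to the minimal synthesis problem of~\cite{WAZZZ25}, since an algorithm for that problem decides solvability. Our algorithm returns an expression with fewer than $2S$ nodes, counting a time restriction as part of its node, but not necessarily a shortest one.

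We have not found a closed form for $\gamma$, and we make no claim about the value of $\sC$. The optimal dependence on $m$ also remains open.

\appendices
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:zone}}
\begin{proof}
Let $\omega\in\sem\varphi$ be nonempty, and use induction on $\varphi$. Letters and disjunctions are immediate. For $\tr\psi_I$, take the bracketing given by $\psi$. It contains the root, and $I$ contains the region of each of its elements.

For a concatenation or a star, factor $\omega$ according to a parse and discard the empty factors. The bracketings of the remaining factors together form a non-crossing set, which we extend to a bracketing $\Delta$. A word of $Z_\omega(\Delta)$ factors at the same positions into words of the corresponding zones, so it lies in $\sem\varphi$.

This proves the first claim and the necessity of the condition in the second. For sufficiency, take the disjunction of the expressions $\varphi_{\omega,\Delta}$ for the given zones.
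\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduced}}
\begin{proof}
Suppose that $(i,l)$ has the left child $(i,k)$, that $(i,k)$ has the left child $(i,j)$, and that $\kappa(i,j,k)=\kappa(i,k,l)=\kappa$. Replacing $(i,k)$ by $(j,l)$ gives another bracketing. The sum of the left endpoints increases, so repeating this step leads to a reduced bracketing. We show that the step preserves the zone.

Call $(i,j),(j,k),(k,l),(i,l)$ the outer spans. They belong to both bracketings. For a word $\omega'$, let $x_1,x_2,x_3$ be the durations of the first three outer spans in $\omega'$, minus the integer parts of their durations in $\omega$. For $r\le3$, put $y_r=x_r$ if $\kappa=0$ and $y_r=1-x_r$ if $\kappa=1$. Put $y_4=1-y_1-y_2-y_3$. Up to sign and integer constants, $y_1,\dots,y_4$ are the durations of the outer spans, while $y_1+y_2$ and $y_2+y_3$ are those of $(i,k)$ and $(j,l)$.

For $\omega'=\omega$ we have $\lfloor x_1+x_2+x_3\rfloor=2\kappa$, so all four $y_r$ are nonnegative. If $\omega'$ agrees with $\omega$ on the outer spans, its $y_r$ are also nonnegative and vanish for the same indices. The sum of two of them is $0$ iff both vanish, is $1$ iff the other two vanish, and otherwise lies in $(0,1)$. Hence $\omega'$ agrees with $\omega$ on both $(i,k)$ and $(j,l)$.
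\end{proof}

\subsection{Proof of Lemma~\ref{lem:antichain}}
\begin{proof}
Call a non-root inner node of $\Delta$ a \emph{switch} if its carry differs from that of its parent.

\emph{Step 1: a span that crosses a switch has an integer duration in some word of $Z_\omega(\Delta)$.}
We assign reals $x_k$ to the vertices, one triangle of $\Delta$ at a time, so that every span of $\Delta$ keeps its region. Suppose that two vertices $k,l$ of a triangle have been assigned in this way. Some warp sends $T_k,T_l$ to $x_k,x_l$, so the third vertex has a permissible value. Its permissible values then form a whole component of $\mathbb R\setminus((x_k+\mathbb Z)\cup(x_l+\mathbb Z))$. Modulo $1$, this is one of the two open arcs between $x_k$ and $x_l$. So the third vertex can be placed arbitrarily close, modulo $1$, to either of the other two.

Let the switch be $(i,j)$. Let $p_0$ be the third vertex of its own triangle, and $q_0$ that of its parent's triangle. Let $J$ be the open arc from $T_i$ to $T_j$ in the positive direction of $\mathbb R/\mathbb Z$. The carry of the switch is $0$ iff $T_{p_0}\in J$, and that of its parent is $0$ iff $T_{q_0}\notin J$. The carries differ, so $T_{p_0}$ and $T_{q_0}$ lie on the same arc between $T_i$ and $T_j$. Let this arc have midpoint $\theta$ and length $8\eta$.

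Put $x_i=T_i$ and $x_j=T_j$, and choose permissible values $x_{p_0}\equiv x_{q_0}\equiv\theta\pmod 1$. Add the other triangles moving away from $(i,j)$. Each is attached along an edge with an endpoint other than $i,j$, and we place the new vertex close to that endpoint. In this way all vertices except $i,j$ lie at distance less than $\eta$ from $\theta$, modulo $1$.

The crossing span has an endpoint $p$ with $i<p<j$ and an endpoint $q$ outside $[i,j]$. Add one amount, of absolute value less than $2\eta$, to all $x_k$ with $i<k<j$, so that $x_p\equiv x_q$. The only spans of $\Delta$ whose durations change join such a $k$ to $i$ or $j$. These durations were at distance more than $3\eta$ from the integers, so they keep their regions. The delays $x_k-x_{k-1}$ give the required word.

\emph{Step 2.} Suppose that $Z_\omega(\Delta)\subseteq Z_\omega(\Delta')$. By Step~1 and genericity, no span of $\Delta'$ crosses a switch of $\Delta$. By maximality, $\Delta'$ contains all these switches.

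Cut $\Delta$ at its switches. Each part brackets a sequence of $r$ consecutive spans, each a leaf or a switch, and its $r-1$ carries are equal. These $r$ spans and their union belong to $\Delta'$, so $\Delta'$ brackets the same sequence. The sum of the $r-1$ carries telescopes and is the same for every bracketing of the sequence. It is $0$ or $r-1$, so the carries in the corresponding part of $\Delta'$ are equal too. As $\Delta$ and $\Delta'$ are reduced, both parts are the bracketing that associates to the right. Hence $\Delta=\Delta'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:skeleton}}
\begin{proof}
Repeatedly select a lowest node whose subtree has at least $K$ inner nodes, and contract the subtree to a leaf. Such a subtree has at most $2K-1$ inner nodes, hence at most $2K$ leaves. At most $n/K$ nodes are selected, and the final tree has at most $K$ leaves. The selected nodes, the root and the original leaves form a $K$-skeleton.

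A skeleton is determined by a string of $n$ identical letters and $p\le2n/K$ brackets of two kinds. With $x=1/(2K)$, the number of these strings is
\[
\sum_{p\le2n/K}\binom{n+p}{p}2^p\le\frac{x^{-2n/K}}{(1-2x)^{n+1}}\le2\rho_K^n .
\]
We list the strings and keep those that describe skeletons.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gamma}}
\begin{proof}
\emph{Existence.} Take generic words $\omega_1,\omega_2$ of lengths $k,l\ge2$ attaining $N_k,N_l$. Warp $\omega_2$ so that its total duration is congruent modulo $1$ to the last delay of $\omega_1$, and substitute it for the last event of $\omega_1$. The last leaf of a bracketing is a right child. So substituting a reduced bracketing of $\omega_2$ for the last leaf of a reduced bracketing of $\omega_1$ gives a reduced bracketing. Hence $N_{k+l-1}\ge N_kN_l$. Also $N_n\le4^{n-1}$ by the Catalan bound. By Fekete's lemma, $N_n^{1/(n-1)}$ converges to its supremum $\gamma$.

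\emph{Computability.} Fix a $K$-skeleton. For an inner node $p$ with $l_p$ children, let $\omega_p$ be a word of length $l_p$ whose delays are the durations of the children. A bracketing of $\omega$ that contains the skeleton amounts to one bracketing of each $\omega_p$. If the former is reduced, so are the latter. Moreover,
\begin{equation}\label{eq:pieces}
2\le l_p\le2K,\qquad\sum\nolimits_p(l_p-1)=n-1 .
\end{equation}
Put $\gamma_K=\max_{2\le l\le2K}N_l^{1/(l-1)}$. Lemma~\ref{lem:skeleton} gives $N_n\le2\rho_K^n\gamma_K^{n-1}$, and so $\gamma_K\le\gamma\le\rho_K\gamma_K$. Each $N_l$ can be computed by trying the $l!$ orders of $\{T_1\},\dots,\{T_l\}$. As $\rho_K\to1$, the number $\gamma$ is computable.

\emph{Lower bound.} Let all $n$ delays equal $1/2+1/(4n)$. A span of $l$ events has a duration with integer part $\lfloor l/2\rfloor$. So a carry is $1$ iff both children have odd length. Under this rule, let $P(z)$, $E(z)$ and $B(z)$ count by length the reduced trees of odd length, of even length, and with root carry $1$. A tree of odd length never has root carry $1$. Below a root of carry $0$, the left child is a leaf or has carry $1$. Thus
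\[
B=P^2,\qquad E=B+BE,\qquad P=z+zE+BP .
\]
Hence $P=z/(1-P^2)^2$, and Lagrange inversion gives
\[
N_{2k+1}\ge[z^{2k+1}]P=\frac1{2k+1}\binom{5k+1}{k}.
\]
Therefore $\gamma^2\ge5^5/4^4$.

\emph{Upper bound.} Put $z=32/125$ and $R=z/(1-2z)$. Fix a word of length $n$. Let $A(j,k)$ be $z^{k-j}$ times the number of reduced bracketings of its factor between $j$ and $k$. Then $A(j,j+1)=z$ and $A(j,j+2)=z^2$. We prove $\sum_{k>i}A(i,k)\le R$ by downward induction on $i$. This gives $N_n\le Rz^{-n}$ and $\gamma\le1/z$.

The case $i=n$ is trivial, so fix $i<n$. Give each step $j\to k$, where $i<j<k$, the color $\kappa(i,j,k)$ and the weight $A(j,k)$. Read the leftmost branch of a reduced bracketing of $(i,k)$ from the bottom. This identifies the bracketing with a path from $i+1$ to $k$ whose colors alternate, together with a reduced bracketing of each step.

Weight a path by the product of its step weights. Let $X_j^c$ be the total weight of the alternating paths from $j$ that are empty or begin with color $c$. Then
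\[
X_j^c=1+\sum_{k:\,\kappa(i,j,k)=c}A(j,k)\,X_k^{1-c}.
\]
We show $X_j^c\le2$ by downward induction on $j>i$. Note that the bound for all indices above $j$ implies
\begin{equation}\label{eq:sum}
X_j^0+X_j^1\le2+2R .
\end{equation}
For $j\ge n-1$ we have $X_j^c\le1+z$. For $j\le n-2$,
\begin{align*}
X_j^c&\le1+zX_{j+1}^{1-c}+z^2X_{j+2}^{1-c}+2(R-z-z^2),\\
X_{j+1}^{1-c}&\le1+zX_{j+2}^{c}+2(R-z).
\end{align*}
Substituting, and using \eqref{eq:sum} at $j+2$, we obtain
\[
X_j^c\le1-z-2z^2+2R(1+z+z^2).
\]
The right side is at most $2$ iff $3z+2z^2+6z^3\le1$, which holds for $z=0.256$. Finally, \eqref{eq:sum} at $i+1$ gives
\[
\sum_{k>i}A(i,k)=z(X_{i+1}^0+X_{i+1}^1-1)\le z(1+2R)=R.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
Correctness follows from Lemmas~\ref{lem:zone} and~\ref{lem:reduced}. Fix $\omega\in\Omega_+$, and call a bracketing \emph{good} if its zone is disjoint from $\Omega_\omega$.

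Dynamic programming over the split point computes, in polynomial time, the number of reduced bracketings of each span with each root carry. This table gives $N(\omega)$. It also lets us construct the $i$-th reduced bracketing from the top down in polynomial time. So the first method takes time $O^*(N(\omega))$.

For a set $P$ of spans, the number $b(P)$ of bracketings contained in $P$ is likewise computable in polynomial time. For $X\subseteq\Omega_\omega$, let $P_X$ consist of the spans of $P$ on which every word of $X$ agrees with $\omega$. The number of good bracketings contained in $P$ is
\[
\sum\nolimits_{X\subseteq\Omega_\omega}(-1)^{|X|}\,b(P_X).
\]
Start with all spans. If this number is positive, consider the spans in turn and delete each one whose deletion keeps it positive. What remains is a good bracketing. So the second method takes time $O^*(2^{|\Omega_\omega|})$.

Both methods use polynomial space. The time bounds follow from $N(\omega)\le\gamma^{|\omega|}$, $|\Omega_\omega|\le m$ and $|\omega|\cdot|\Omega_\omega|\le S$.
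\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}
\begin{proof}
(a) Take a generic word over one letter that attains $N_{L-1}$. Prepend an event whose delay makes the total duration exceed an integer by a sufficiently small positive amount. Reduce all delays modulo $1$. The result is a block. Each reduced bracketing of the old word gives one of the block, with the new leaf as the left child of the root.

(b) Let $Z_1,\dots,Z_d$ be the zones of $u$. By Lemma~\ref{lem:antichain}, we can fix a word $u_{v,v'}\in Z_{v'}\setminus Z_v$ for all $v\ne v'$. Warping any of these words, or $u$, preserves all these relations.

Put $\delta=1/(4r)$, and call the multiples of $\delta/L$ the grid. Warp $u$ so that its timestamps lie on the grid, $\{T_L\}=\delta$, and $\{T_j\}\in[1/2,3/4)$ for $0<j<L$. The total duration of $u_{v,v'}$ has the same region as that of $u$. Warp $u_{v,v'}$ so that the two durations are equal and its timestamps lie on the grid. This is possible because $(0,\delta)$ and $(\delta,1)$ each contain at least $L-1$ grid points.

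The positive example is $\omega=u^r$. Call $0,L,\dots,rL$ the \emph{boundaries}. The timestamp at boundary $iL$ has fractional part $i\delta\le1/4$. All other timestamps have fractional parts in $[1/2,1)$. There are two kinds of negative examples.
\begin{enumerate}
\item For each $i\in[r]$, exchange the fractional parts of the timestamps at $(i-1)L$ and $iL$, and take consecutive differences as delays. No other fractional part lies in $[(i-1)\delta,i\delta]$. So this word disagrees with $\omega$ exactly on the span $((i-1)L,iL)$. In particular, its delays lie in $(0,1)$.
\item For each clause $\bigvee_{i\in I}(y_i=v_i)$ and each choice of values $v_i'\ne v_i$ for $i\in I$, take $\omega$ and replace the $i$-th copy of $u$ by $u_{v_i,v_i'}$ for all $i\in I$.
\end{enumerate}
All delays are on the grid, and the size and time bounds follow.

The zone of a bracketing $\Delta$ excludes all examples of the first kind iff $\Delta$ contains all spans $((i-1)L,iL)$. In that case each span of $\Delta$ lies within one copy of $u$ or joins two boundaries. The restriction of $\Delta$ to the $i$-th copy has some zone $Z_{y_i}$, and every $y\in[d]^r$ arises from such a $\Delta$.

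An example of the second kind has the same boundary timestamps as $\omega$. It therefore lies in $Z_\omega(\Delta)$ iff $u_{v_i,v_i'}\in Z_{y_i}$ for all $i\in I$. If $y$ satisfies the clause, this fails for every choice of the $v_i'$. If $y$ violates the clause, it holds for the choice $v_i'=y_i$. Hence some zone of $\omega$ excludes all negative examples iff $F$ is satisfiable, and Lemma~\ref{lem:zone} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}
\begin{proof}
By Lemma~\ref{lem:zone}, one bracketing per positive example is a certificate that can be checked in polynomial time. For hardness, apply Lemma~\ref{lem:block}(b) to the block with delays $0.4,0.3,0.4$. Here $\kappa(0,1,2)=0$ and $\kappa(0,2,3)=1$, so both bracketings are reduced and $d=2$. A CNF with $\nu$ variables and $q$ clauses becomes a sample with $n=3\nu$ and $m\le\nu+q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equality}}
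\begin{proof}
\emph{Step 1: storing bits in a cell.} Let $a$ be a large constant and $g=da$. A \emph{cell} is a tuple $y$ of $g$ variables over $[d]$. For every $v\in[d]$ and every set $I$ of $g-a+1$ positions, impose the clause $\bigvee_{i\in I}(y_i=v)$. These clauses say that each set $A_v(y)=\{i:y_i=v\}$ has at least $a$ elements, and hence exactly $a$. Call such a tuple \emph{balanced}.

For $1\le v<d$, put
\[
M_v=\binom{(d-v+1)a}{a},\qquad b_v=\Bigl\lfloor\log_2\frac{M_v}{2g}\Bigr\rfloor .
\]
Choose a uniformly random function $h_v$ from the $a$-subsets of $[g]$ to $\{0,1\}^{b_v}$. Given a set of $(d-v+1)a$ positions and a value, the probability that no $a$-subset of the set gets the value is at most $\exp(-M_v/2^{b_v})\le e^{-2g}$. There are at most $4^g$ such pairs, and $4^ge^{-2g}<1$. So we can fix $h_v$ to be surjective on the $a$-subsets of every such set.

The \emph{data bits} of a balanced cell $y$ are the $b=\sum_vb_v$ coordinates of $h_1(A_1(y)),\dots,h_{d-1}(A_{d-1}(y))$. Choosing $A_1,A_2,\dots$ in turn among the unused positions shows that they take all $2^b$ values. Since $\prod_vM_v=g!/(a!)^d$, we have $b=g\log_2d-O(\log g)$. Fix $a$ so large that
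\begin{equation}\label{eq:rate}
\frac{g+2}{b}\le\frac{1+\eta}{\log_2d}\qquad\text{and}\qquad\frac2b\le\eta .
\end{equation}
For balanced $y$ and an $a$-set $A$, we have $A_v(y)\ne A$ iff $y_i=v$ for some $i\notin A$. So a literal on a coordinate of $h_v$ is equivalent to
\begin{equation}\label{eq:literal}
\bigwedge\nolimits_A\ \bigvee\nolimits_{i\notin A}(y_i=v),
\end{equation}
where $A$ ranges over the $a$-sets for which $h_v(A)$ falsifies the literal.

We identify the variables of $F$ with data bits of $G=\lceil\nu/b\rceil$ cells.

\emph{Step 2: an expanding family of checks.} Put $c=b+3$ and $Q=\lceil G/b\rceil$. Let each cell choose $c$ of $Q$ buckets, uniformly and independently, with repetition allowed. Let $\delta>0$ be a small constant with $\delta\le1/(bc)$. A \emph{bad pair} consists of a set of $r$ cells, $1\le r\le\delta G$, and a set of $f=\lfloor(c-3/2)r\rfloor$ buckets containing all their choices. For a given $r$, the expected number of bad pairs is
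\begin{align*}
\binom Gr\binom Qf\Bigl(\frac fQ\Bigr)^{cr}
&\le\Bigl(\frac{eG}r\Bigr)^re^{cr}\Bigl(\frac{cr}Q\Bigr)^{3r/2}\\
&\le\bigl(e^{c+1}(bc)^{3/2}\delta^{1/2}\bigr)^r .
\end{align*}
Fix $\delta$ so that this is at most $3^{-r}$. The sum over $r$ is then less than $1$. There are at most $4^G$ candidate pairs. So the method of conditional expectations finds choices without a bad pair in time $O^*(4^G)$, which is $O^*(2^{\eta\nu})$ by \eqref{eq:rate}.

Split the set of cells in each bucket into as few sets of size at most $bc$ as possible, and call these sets \emph{checks}. Checks from different buckets count as different. There are at most $Q+G/b$ checks, and each cell lies in at most $c$ of them. The set $\Gamma(R)$ of checks meeting a set $R$ of cells satisfies
\begin{equation}\label{eq:expand}
|\Gamma(R)|\ge(c-3/2)|R|\qquad\text{if }|R|\le\delta G .
\end{equation}
For each check and each $j\in[b]$, introduce a \emph{parity bit}. Its defining equation says that it is the sum modulo $2$ of the $j$-th data bits of the cells in the check. There are at most $2G+b$ parity bits.

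\emph{Step 3: reading one bit per cell.} If $4w+1>\delta G$, then $\nu=O(w)$. In that case we decide $F$ by exhaustive search and output a trivial formula. So assume $4w+1\le\delta G$.

Fix a clause of $F$. Let $R$ initially consist of the $w_0\le w$ cells holding its variables. While some cell outside $R$ lies in at least two checks of $\Gamma(R)$, add it to $R$. After $t$ additions, $|\Gamma(R)|\le cw_0+(c-2)t$. For $t=3w_0+1$ this contradicts \eqref{eq:expand}. So the process stops with $|R|\le4w$, and each cell outside $R$ then lies in at most one check of $\Gamma(R)$.

We now recover all data bits of the cells in $R$, one cell at a time. Let $R'\subseteq R$ be the nonempty set of cells not yet recovered. By \eqref{eq:expand}, the number of checks meeting $R'$ in exactly one cell is at least
\[
2|\Gamma(R')|-c|R'|\ge b|R'| .
\]
So some cell of $R'$ lies in $b$ such checks. Use the $j$-th of them to recover its $j$-th bit. This needs one parity bit and the $j$-th bits of the other cells of the check. Each of these cells is either already recovered or lies outside $R$, and in the latter case we read its $j$-th bit. No check is used twice, so no cell is read twice.

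Thus, given the parity equations, the clause is equivalent to a Boolean function of $O(w)$ data and parity bits, with at most one data bit from each cell. Each parity equation is such a function too. Write all these functions in CNF. Their conjunction $F'$ is equisatisfiable with $F$. It has $2^{O(w)}|F|$ clauses of width $O(w)$, each with at most one data bit per cell.

\emph{Step 4: the equality formula.} Represent each parity bit by one variable $y$ over $[d]$, and its two literals by $y=1$ and $y=2$. Any other value satisfies neither literal, so in a satisfying assignment it can be changed to $1$. Replace each literal of $F'$ on a data bit by \eqref{eq:literal}, and distribute disjunction over conjunction. Each clause becomes $2^{O(w)}$ clauses of width $O(w)$. No variable is repeated in any of them, because the data bits came from different cells. Add the balance clauses of Step~1. The result is an equality formula equisatisfiable with $F$. It has at most $(g+2)G+b$ variables, and \eqref{eq:rate} gives the stated bound.
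\end{proof}

\subsection{Proof of Lemma~\ref{lem:width}}
\begin{proof}
Let $M$ be the number of literal occurrences in $F$. We may assume $M\ge2$. Put $w=\lceil(D/s)\ln M\rceil$. While some clause has more than $w$ literals, branch in two ways.
\begin{enumerate}
\item[(i)] Keep only the first $w$ literals of the clause.
\item[(ii)] Make these $w$ literals false by removing their values from the domains. Restrict all literals to the new domains and delete the empty ones. Omit this branch if a domain becomes empty.
\end{enumerate}
The $F_i$ are the leaves of the search tree, and $F$ is satisfiable iff one of them is. Both branches reduce the number of literals, so the depth is at most $M$. Branch (i) preserves $V^s$, and branch (ii) multiplies it by at most $(1-1/D)^{ws}\le1/M$. Hence
\[
\sum\nolimits_iV(F_i)^s\le(1+1/M)^MV(F)^s\le e\,V(F)^s .
\]
Since $V(F_i)\ge1$, this also bounds the number of leaves, and the time bound follows.
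\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The exponent $s=1$ is achievable for both problems, so it suffices to consider $0<s\le1$.

\emph{Proof that $\sC\le\sT$.} Suppose that solvability for one letter and one positive example can be decided in time $O^*(\gamma^{sn})$. Let $0<\eta\le1$. By Theorem~\ref{thm:gamma} and Lemma~\ref{lem:block}(a), there is a block $u$ of some length $L$ such that $d=N(u)$ satisfies $\gamma^L\le d^{1+\eta}$.

Given a CNF $F$ with $\nu$ variables, apply Lemma~\ref{lem:width}. After substituting the variables with one-element domains, $F_i$ is a CNF of width $O(\log|F|)$ with $\nu_i=\log_2V(F_i)$ variables. Lemmas~\ref{lem:equality} and~\ref{lem:block}(b) turn it, in time $O^*(2^{\eta\nu})$, into a sample of size polynomial in $|F|$. Its positive example has length
\[
n\le(1+\eta)\nu_iL/\log_2d+O(1).
\]
Hence $\gamma^{sn}=O(2^{s(1+\eta)^2\nu_i})=O(2^{3\eta\nu}V(F_i)^s)$. Summing over $i$, we decide $F$ in time $O^*(2^{(s+3\eta)\nu})$. Now let $\eta\to0$.

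\emph{Proof that $\sT\le\sC$.} Suppose that CNF satisfiability can be decided in time $O^*(2^{s\nu})$, and fix $K\ge2$. Consider a positive example $\omega$ of an arbitrary sample. We may assume that its length is at least $2$.

For each $K$-skeleton we form a formula $F$. It has one variable for each inner node $p$, whose domain is the set of reduced bracketings of the word $\omega_p$ from the proof of Theorem~\ref{thm:gamma}. We regard these bracketings as sets of spans of $\omega$. For each $\omega'\in\Omega_\omega$, a clause says that the value of some variable contains a span on which $\omega'$ disagrees with $\omega$.

The union of the values in any assignment is a bracketing of $\omega$. Every reduced bracketing of $\omega$ arises in this way for some skeleton. By Lemma~\ref{lem:reduced}, $\omega$ has a zone disjoint from $\Omega_-$ iff one of these formulas is satisfiable.

Each $F$ has at most $n/K+1$ variables, with domains of size at most $D=4^{2K}$. By \eqref{eq:pieces} and Theorem~\ref{thm:gamma}, $V(F)\le\gamma^n$. Apply Lemma~\ref{lem:width}. In each $F_i$, encode a variable $y$ by $\lceil\log_2|D_y|\rceil$ bits, using any surjection from the bit strings onto its domain. This takes at most $\log_2V(F_i)+n/K+1$ bits. Each clause depends on $O(\log|F|)$ bits and can therefore be written as a CNF of polynomial size. Summing over $i$ and over the skeletons, the total time is
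\[
O^*\bigl((\rho_K\,2^{1/K}\gamma^s)^n\bigr).
\]
Now let $K\to\infty$.

The first reduction produces only restricted samples and the second handles all samples. So the restriction does not change the infimum.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:size}}
\begin{proof}
(a) Put $\theta=\delta/3$. Consider a positive example $\omega$, and write $n=|\omega|$ and $m=|\Omega_\omega|$, so that $nm\le S$. If $\min(n,m)\le\theta\sqrt S$, then Theorem~\ref{thm:alg} suffices. Otherwise $n\le\sqrt S/\theta$ and $m\le n/\theta^2$.

Use the second reduction of the preceding proof, with $K$ such that $\rho_K\le2^{\theta^2}$. Run the branching of Lemma~\ref{lem:width} with a constant $w$, as in~\cite{CIP06}. A path of the search tree takes branch (i) at most $m$ times. It takes branch (ii) at most $t=\lfloor Dn/w\rfloor$ times, since each such step removes at least $w$ domain values. So there are at most $\binom{m+t}{t}$ leaves, which is at most $2^{\theta^2n}$ if $w$ is large enough. The resulting CNFs have constant width and $O(n)$ variables. By assumption, each can be decided in time $O^*(2^{\theta^2n})$. The total time is $O^*(2^{3\theta^2n})$, and $3\theta^2n\le\delta\sqrt S$.

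(b) The reduction of Theorem~\ref{thm:np} gives $S=O(|F|^2)$. An algorithm running in time $O^*(2^{S^{1/2-\delta}})$ would therefore decide satisfiability in time $O(2^{|F|^{1-\delta}})$.
\end{proof}

\end{document}
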